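# Quasi-NP-hardness of Exploiting Small Support in Zero-sum Extensive-form Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Double-oracle algorithms solve a zero-sum extensive-form game inside a restricted game, in the hope that it stays small whenever some equilibrium has small support. We show that, unless NP has quasi-polynomial-time algorithms, no efficient method achieves this in the worst case, even if it sees the whole game and may make almost any error. Fix $0<\delta<1/4$. We construct perfect-recall games with $N$ nodes, payoffs in $[0,1]$ and value $1-\delta$ that have an exact pure equilibrium with support and certificate of size $N^{o(1)}$. Under the assumption above, (1) no polynomial-time algorithm always finds, in these games, a strategy that guarantees more than $\delta$ and uses at most $N^{1-\delta}$ sequences, and (2) the size of the smallest equilibrium support or certificate cannot be approximated within a factor $N^{1-2\delta}$. The previous hardness factor for certificates was logarithmic, assuming P ≠ NP. If NP also has no randomized quasi-polynomial-time algorithms, then (3) the bound $N^{1-\delta}$ extends to the number of payoff queries, and to the length of any strategy representation that is decoded efficiently without access to the payoffs.

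**Categories and Subject Descriptors:** I.2.11 [**Distributed Artificial Intelligence**]: Multiagent systems; F.2 [**Analysis of Algorithms and Problem Complexity**]

**Keywords:** extensive-form games, double oracle, equilibrium support, hardness of approximation

## 1. INTRODUCTION

A two-player zero-sum extensive-form game (EFG) with perfect recall can be solved by a linear program whose size is linear in the game tree [21]. The trees of interesting games are too large for this, but their equilibria often use a tiny part of the tree. Oracle algorithms [17] try to find that part by solving a restricted game and enlarging it with best responses.

Bošanský et al. [6] developed this method in the sequence form. On their largest search games, the restricted game was about 0.1–0.4% of the complete game. They attributed this to the small support of the equilibria, and proposed using the structure of supports to choose the added sequences better. Later methods such as XDO [16] rest on the same expectation. This raises a basic question: *can any efficient rule for adding sequences keep the restricted game small whenever a small equilibrium exists?*

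For matrix games there are positive answers. An $n\times n$ game with bounded payoffs has $\epsilon$-optimal strategies with $O(\epsilon^{-2}\log n)$ actions, and they are easy to find [1, 14]. If all equilibria together use $k$ actions, they can be identified from $O(nk^5\,\mathrm{polylog}\,n)$ payoffs [15].

The known negative results leave the question open for EFGs. Some concern the normal-form double oracle [23], or algorithms with only black-box access to the game [11, 22]. Others concern exact sparse solutions. Optimal pure strategies are NP-hard to find in games with chance [5], and the sparsest solution of a linear system with $n$ variables is quasi-NP-hard to approximate within $2^{\log^{1-\epsilon}n}$ [2]. Hardness results for sparse correlated equilibria [3, 7] concern general-sum games and a different notion of sparsity. The closest work is by Zhang and Sandholm [22]. They show that some EFGs have no small approximate certificate, and that the smallest certificate is NP-hard to approximate within a logarithmic factor. A logarithmic or even polynomial overhead over the smallest certificate would still be an excellent guarantee for a double-oracle algorithm.

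This paper rules out such guarantees, unless NP has quasi-polynomial-time algorithms. For every fixed $0<\delta<1/4$, (1) we prove that it is hard to distinguish games in which a pure strategy with $N^{o(1)}$ sequences guarantees the value $1-\delta$ from games of the same value in which no strategy with $N^{1-\delta}$ sequences guarantees more than $\delta$. Since supports have size at most $N$ and payoffs lie in $[0,1]$, the gaps in size and in payoff are both essentially the largest possible. (2) We derive near-linear worst-case lower bounds for restricted games, certificates and the number of iterations. (3) Under the randomized version of the assumption, we extend the bound to other strategy representations and to payoff queries.

The proof forces a player to commit to an assignment through a hash tree. He can break the commitment only by using many random bits, and hence a large support. Several ingredients come from cryptography: hash trees [18], their combination with probabilistically checkable proofs [13], hash keys drawn after the input is fixed [19], the guessing test of [8], and round-by-round accounting of entropy [10]. We need no cryptographic assumption, because our hash functions are lossless condensers [9]. Condensers were used for other inapproximability results in [20]. The use of hidden random bits to bound description length is inspired by Hirahara [12].

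## 2. TECHNICAL BACKGROUND

We consider finite two-player zero-sum EFGs with perfect recall and moves by Nature. A game is given explicitly, and $N$ is its number of nodes. Payoffs are those of player 1, who maximizes. Logarithms are in base 2.

A *sequence* of a player is the list of his actions on a path from the root, and $\mathsf{seq}_1(h)$ is the sequence of player 1 leading to node $h$. A behavior strategy $\pi$ defines a *realization plan* $r_\pi$, where $r_\pi(\sigma)$ is the product of the probabilities of the actions in $\sigma$. Against any opponent, $\sigma$ is executed with probability at most $r_\pi(\sigma)$. The *support* of $\pi$ consists of the sequences with $r_\pi(\sigma)>0$. The *guarantee* of a strategy of player 1 is his expected payoff against a best response. It can be computed in polynomial time.

We write $\rho(\pi)$ for the number of information sets at which two or more actions end sequences in the support of $\pi$. This is at most the size of the support, and we prove our lower bounds for $\rho$.

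### 2.1 Restricted Games and Certificates

The algorithm of [6] keeps a set $\Sigma'$ of allowed sequences. It returns an equilibrium of the restricted game, completed by a pure *default strategy*. Its output therefore satisfies $\rho(\pi)\le|\Sigma'|$.

A *certificate* [22] is a top part of the tree, with valid payoff bounds at the cut-off nodes, together with a strategy for each player in that part. Its *gap* is the difference between the upper bound on the value proved by player 2's strategy and the lower bound proved by player 1's. Take a certificate with $M$ nodes and gap $\epsilon$, and complete the strategy of player 1 by a pure default. The resulting $\pi$ has $\rho(\pi)\le M$, and its guarantee is within $\epsilon$ of the value.

We call a game *$k$-compact* if it has a pure equilibrium such that at most $k$ nodes are reachable when at least one player follows it. Both supports then have size at most $k$. If the tree is binary, these nodes and their children form a certificate with gap zero and at most $3k$ nodes.

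### 2.2 Assumptions and Tools

QP and BPQP are the classes of problems solvable in time $2^{(\log z)^{O(1)}}$ on inputs of length $z$, by deterministic and by bounded-error randomized algorithms respectively. The exponential time hypothesis (ETH) implies that 3SAT with $v$ variables cannot be solved in time $2^{o(v)}$. We use two published results.

**THEOREM 2.1** (PCP theorem [4]). *There are a rational $\gamma_0>0$ and a polynomial-time map between 3-CNF formulas with the following property. Satisfiable formulas go to satisfiable formulas. Unsatisfiable formulas go to formulas in which every assignment violates at least a fraction $\gamma_0$ of the clauses.*

We call formulas of the latter kind *far from satisfiable*.

**THEOREM 2.2** (Guruswami, Umans and Vadhan [9]). *Let $a,e,t$ be positive integers and $0<\eta<1$. Put $g=\lceil\log(ae/\eta)\rceil$ and $d=(t+1)g$, and let $\ell\ge(1+1/t)e+d$ be an integer. There are efficiently computable maps $H_s:\{0,1\}^a\to\{0,1\}^\ell$, indexed by seeds $s\in\{0,1\}^d$, such that for a uniform seed*

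$$\mathbb E_s|H_s(X)|\ge(1-\eta)|X|\qquad\text{whenever }|X|\le2^e. \tag{1}$$

To match the parameters, recall Theorem 3.3 of [9]. For integers $b,m$, it gives maps $H_s:\mathbb F_q^a\to\mathbb F_q^m$, $s\in\mathbb F_q$, with $\sum_s|H_s(X)|\ge(q-(a-1)(b-1)m)|X|$ for all $|X|\le b^m$. Take $q=2^d$, $b=2^{tg}$ and $m=\lceil e/(tg)\rceil$, restrict the inputs to $\{0,1\}^a$, and pad the outputs with zeros.

We also use Hoeffding's inequality in its sequential form. If each of $R$ binary random variables has conditional mean at least $\theta$ given the earlier ones, then their sum is at most $(\theta-\gamma)R$ with probability at most $\exp(-2\gamma^2R)$. The symmetric bound holds for the upper tail.

| Symbol | Meaning |
|---|---|
| $N$ | number of nodes of the game |
| $\rho(\pi)$ | number of information sets at which $\pi$ randomizes |
| $\varphi$, $n=2^L$ | a 3-CNF formula and its number of variables |
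| $\kappa$, $\ell$ | entropy threshold and length of a label, in bits |
| $s=(s_1,\dots,s_L)$, $y$ | seeds and root label of one round |
| $T$, $R$ | limits on the numbers of plain rounds and of audits |
| $\beta$ | table of passwords |

**Table 1: Main notation.**

## 3. THE AUDIT GAME

This section turns a formula into a game. We fix the parameters, describe how player 1 opens a clause, and then give the rules.

### 3.1 Definitions

Fix a rational $0<\delta<1/4$ and the constants

$$\alpha=\frac1{\lceil20/\delta\rceil},\qquad \gamma=\frac{\alpha\gamma_0}{8},\qquad R=\left\lceil\frac{\ln(4/\delta)}{2\gamma^2}\right\rceil,\qquad p=\lceil\log(4/\delta)\rceil .$$

Let $\varphi$ be a 3-CNF formula. By adding unused variables, we assume that it has $n=2^L$ variables and at most $n$ clauses, and that $n$ is sufficiently large in terms of $\delta$. Asymptotic notation refers to $n\to\infty$ with $\delta$ fixed. Choose any integer $\kappa$ with $L^3\le\kappa\le n$, and put

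$$T=L^2,\qquad \eta=n^{-2},\qquad \ell=\lceil(1+2\alpha)\kappa\rceil,\qquad K=2^\kappa\eta^{-L}=2^{\kappa+2L^2}.$$

Apply Theorem 2.2 with $a=2\ell$, $e=\log K$ and $t=1/\alpha$. The seed length is $d=O(L)$, so the condition on $\ell$ holds for large $n$. We obtain maps $H_s:\{0,1\}^{2\ell}\to\{0,1\}^\ell$ that satisfy (1) for all sets of size at most $K$.

The *hash tree* is the complete binary tree of height $L$ whose leaves are the variables. It is distinct from the game tree. An assignment $w$ and seeds $s=(s_1,\dots,s_L)$ give each of its nodes $u$ a *label* $y_u\in\{0,1\}^\ell$. A leaf is labeled by the value of its variable, followed by zeros. A node $u$ of height $j$, with children $u0$ and $u1$, is labeled by

$$y_u=H_{s_j}(x_u),\qquad x_u=(y_{u0},y_{u1}). \tag{2}$$

A label of height $j$ thus depends only on $w$ and $s_{\le j}=(s_1,\dots,s_j)$.

### 3.2 Opening a Clause

A natural first attempt is to ask player 1 to satisfy one of two clauses, show player 2 the value of a shared variable, and let player 2 guess which clause was asked. A satisfying assignment hides the clause perfectly. So does a single coin flip, however: a clause on three variables has two complementary satisfying assignments, and mixing them makes every variable uniform. Cheating only doubles the support. We need a shared quantity that is much more expensive to fake, and we use the root label.

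Given a clause $C$, call a node of the hash tree *active* if it is a variable of $C$ or an ancestor of one. To *open* $C$, player 1 first chooses values for its variables that satisfy it. These determine the labels of the active leaves. Then, for $j=1,\dots,L$:

1. Player 1 names an arbitrary label for each inactive child of an active node of height $j$.
2. Nature draws $s_j$ uniformly and shows it to player 1.
3. Each active node of height $j$ receives its label by (2).

The result is the pair $(s,y)$, where $y$ is the label of the root. The order matters: each input $x_u$ is fixed before the seed that hashes it is drawn.

### 3.3 Rules of the Game

At the root of the game, player 2 either *exits*, with payoff $1-\delta$, or *enters*. After entry the game proceeds in rounds.

1. Player 2 secretly chooses a *plain round* or an *audit* of a clause $C$.
2. Player 1 receives a request. In a plain round it is "direct". In an audit, a fair coin hidden from player 2 chooses between "direct" and "open $C$". Player 1 sees only the request.
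3. On "direct", Nature draws $s$ uniformly and shows it to player 1, who names any $y\in\{0,1\}^\ell$. On "open $C$", player 1 either opens $C$ or *passes*. If he passes, Nature draws $(s,y)$ uniformly.
4. In an audit, player 2 sees only $(s,y)$ and guesses the coin.
5. All moves of the round are revealed to both players.

The rounds stop after $R$ audits or $T$ plain rounds, whichever comes first. After $R$ audits, the payoff is 0 if at least $(1/2+\gamma)R$ guesses were correct, and 1 otherwise.

After $T$ plain rounds, we call the history $h$ *final*. Player 1 then names a string of $p$ bits. The payoff is 1 if it equals the *password* $\beta(h)$, and 0 otherwise. The table $\beta$ is arbitrary and affects only the payoffs. It matters only in Section 5.2, and may be taken to be zero elsewhere.

Every choice among several options is made as a series of binary moves. We denote the resulting game by $G(\varphi,\kappa,\beta)$. Both players have perfect recall. When player 1 answers a direct request, he cannot tell whether the round is an audit.

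## 4. THEORETICAL ANALYSIS

We first compute the size and value of the game. We then show that a predictable root label commits player 1 to an assignment, turn this into a reply for player 2, and prove the main theorem.

**LEMMA 4.1.** *The game has depth $O(\log N)$, can be constructed in time $N^{O(1)}$, and satisfies*

$$T\kappa\le\log N\le(1+3\alpha)T\kappa. \tag{3}$$

*Under any pure strategy of player 1, only $N^{o(1)}$ nodes are reachable. If the strategy never passes, only $2^{O(L^4)}$ nodes are reachable.*

PROOF. Call a move a *label move* if it is a bit of a label named by player 1, or of the label drawn by Nature after a pass. A plain round has $\ell$ label moves and an audit has at most $3L\ell$. Each round has $O(Ld)=O(L^2)$ other moves, so a play has $O(L^4)$ other moves in total. The depth $D$ therefore satisfies

$$D\le T\ell+3RL\ell+O(L^4)=(1+2\alpha+o(1))T\kappa.$$

Since $2^{T\ell}\le N\le2^{D+1}$, we obtain (3). The information sets and payoffs can be computed directly from the histories.

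Under a pure strategy of player 1, the reachable subtree branches only at moves of player 2 and Nature. A path contains $O(L^4)$ such moves if he never passes, and at most $R\ell$ more otherwise. The subtree has at most $(D+1)2^{O(L^4)}$ nodes in the first case, and $(D+1)2^{O(L^4)+R\ell}$ in the second. Finally, $\log(D+1)=O(L)$ and $L^4+R\ell=o(T\kappa)$. □

**LEMMA 4.2.** *The game has value $1-\delta$. If $\varphi$ is satisfiable, the game is $2^{O(L^4)}$-compact.*

PROOF. Call a strategy *hiding* if it always gives the correct password and, in every round, produces the same distribution of $(s,y)$ for all requests. Against such a strategy each guess is correct with conditional probability $1/2$. Represent audits that are not played by extra fair coins. After entry, player 1 then loses with probability at most $\exp(-2\gamma^2R)\le\delta/4$. Hence a hiding strategy and the exit form an equilibrium with payoff $1-\delta$.

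A hiding strategy always exists: name a uniform $y$ on direct requests, and pass otherwise.

If $w$ satisfies $\varphi$, there is also a pure hiding strategy that never passes. It takes all values and labels from the hash tree of $w$. This is possible during an opening, because the labels requested at step $j$ depend only on $s_{<j}$. For every request, $s$ is uniform and $y$ is the root label determined by $w$ and $s$. Lemma 4.1 bounds the number of nodes reachable under this strategy, and only two nodes are reachable under the exit. □

The next lemma concerns one application of the hash. It says that an output in a short list almost always comes from an input in a slightly longer list, and identifies that input.

**LEMMA 4.3.** *Let $\nu$ be a measure of total mass at most 1 on $\{0,1\}^{2\ell}$, and let $B$ be a positive integer with $B/\eta\le K$. For each seed $s\in\{0,1\}^d$, let $Y_s$ be a set of at most $B$ labels. There are a set $X$ with $|X|\le B/\eta$ and maps $\psi_s:\{0,1\}^\ell\to\{0,1\}^{2\ell}$ such that*

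$$\mathbb E_s\,\nu\{x:\ H_s(x)\in Y_s\text{ and }(x\notin X\text{ or }\psi_s(H_s(x))\ne x)\}\le3\eta .$$

PROOF. Put $\tau=\eta/B$ and $X=\{x:\nu(x)>\tau\}$. Then $|X|\le1/\tau\le K$. Let $\psi_s(y)$ be an element of largest mass in $X\cap H_s^{-1}(y)$, or any string if this set is empty.

First consider $x\in X$. Write $X_\theta=\{x\in X:\nu(x)>\theta\}$. The mass of the elements of $X$ that are recovered by $\psi_s$ is

$$\sum_{y\in H_s(X)}\ \max_{x\in X\cap H_s^{-1}(y)}\nu(x)=\int_0^1|H_s(X_\theta)|\,d\theta .$$

By (1), its expectation is at least $(1-\eta)\int_0^1|X_\theta|\,d\theta=(1-\eta)\nu(X)$. So the elements of $X$ contribute at most $\eta$.

Now consider $x\notin X$. The vector $(\nu(x)/\tau)_{x\notin X}$ has entries in $[0,1]$, and their sum is at most the integer $1/\tau$. The polytope of such vectors has 0/1 vertices. Hence there is a random set $Z$, disjoint from $X$ and independent of $s$, with $|Z|\le1/\tau$ and $\Pr[x\in Z]=\nu(x)/\tau$ for $x\notin X$. For every $Z$ and $s$,

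$$|\{x\in Z:H_s(x)\in Y_s\}|\le|Y_s|+|Z|-|H_s(Z)| .$$

By (1), the expectation of the right side is at most $B+\eta/\tau=2B$. Multiplying by $\tau$ shows that the elements outside $X$ contribute at most $2\eta$. □

**LEMMA 4.4.** *Fix a strategy of player 1 and a history at the start of a round. For each $s=(s_1,\dots,s_L)$, let $Y_s$ be a set of at most $2^\kappa$ labels. There is a map from pairs $(s,y)$ to assignments $w(s,y)$ such that, if $C$ is a uniform clause and $(s,y)$ results from the request "open $C$", then*

$$\Pr[\,y\in Y_s\text{ and }w(s,y)\text{ violates }C\,]\le3/n+2^{\kappa-\ell}.$$

PROOF. All probabilities include the choice of $C$. For a node $u$ of height $j\ge1$ and fixed seeds $s_{<j}$, define

$$\nu_{u,s_{<j}}(x)=\Pr[\text{no pass},\ u\text{ is active},\ x_u=x\mid s_{<j}].$$

Given $s_{<j}$, the seed $s_j$ is uniform and independent of the event in this definition.

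We work down the hash tree. For each node $u$ of height $j$ we construct sets $Y_{u,s_{\le j}}$ of size at most $B_j=2^\kappa\eta^{-(L-j)}$, starting with the sets $Y_s$ at the root. For $j\ge1$ and fixed $s_{<j}$, apply Lemma 4.3 to $\nu_{u,s_{<j}}$ and the sets $Y_{u,s_{\le j}}$, indexed by $s_j$. This is allowed because $B_j/\eta=B_{j-1}\le K$. We obtain maps $\psi_{u,s_{\le j}}$ and a set $X_{u,s_{<j}}$ of at most $B_{j-1}$ pairs of labels. Let $Y_{u0,s_{<j}}$ and $Y_{u1,s_{<j}}$ be the two projections of this set.

To define $w(s,y)$, put $y$ at the root and use the maps $\psi_{u,s_{\le j}}$ to decode each label into labels for the two children. Then read the first bit at each leaf. This procedure does not depend on $C$.

Say that an internal node $u$ of height $j$ *fails* if there is no pass, $u$ is active, $y_u\in Y_{u,s_{\le j}}$, and either $x_u\notin X_{u,s_{<j}}$ or $\psi_{u,s_{\le j}}(y_u)\ne x_u$. By Lemma 4.3 and the independence of $s_j$, each node fails with probability at most $3\eta$. So some node fails with probability at most $3n\eta=3/n$.

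Suppose that there is no pass, no node fails, and $y\in Y_s$. By induction from the root, the actual label of every active node lies in that node's set $Y_{u,s_{\le j}}$ and equals its decoded label. Therefore $w(s,y)$ agrees with the values that player 1 chose for $C$, and these satisfy $C$.

After a pass, $y$ is uniform and lies in $Y_s$ with probability at most $2^{\kappa-\ell}$. □

Given a strategy $\pi$, call a final history $h$ *rare* if $r_\pi(\mathsf{seq}_1(h))\le N^{-1+\delta/4}$.

**LEMMA 4.5.** *Let $\varphi$ be far from satisfiable. For every strategy $\pi$ of player 1, player 2 has a reply that does not depend on $\beta$ and has the following property. With probability at least $1-\delta/2$, the play either ends after $R$ audits with payoff 0, or reaches a rare final history.*

PROOF. Consider a history at the start of a round. Let $\mu(y\mid s)$ be the probability that $\pi$ answers a direct request with $y$ when the seeds are $s$. It is the same in a plain round and in an audit. Put

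$$Y_s=\{y:\mu(y\mid s)>2^{-\kappa}\},$$

so that $|Y_s|\le2^\kappa$. Call the history *predictable* if a direct request gives $y\in Y_s$ with probability at least $\alpha$.

At a predictable history, take the map $w$ from Lemma 4.4. Let $E_C$ be the set of pairs $(s,y)$ such that $y\in Y_s$ and $w(s,y)$ violates $C$. The answer to a direct request does not depend on $C$, and every assignment violates at least a fraction $\gamma_0$ of the clauses. Averaging over clauses gives

$$\mathbb E_C\Big[\Pr_{\text{direct}}[E_C]-\Pr_{\text{open }C}[E_C]\Big]\ge\alpha\gamma_0-3/n-2^{\kappa-\ell}\ge4\gamma .$$

Choose a clause $C$ for which the difference is at least $4\gamma$. If player 2 audits $C$ and guesses "direct" exactly when $(s,y)\in E_C$, he is correct with probability at least $1/2+2\gamma$.

The reply is to enter, to make this audit at every predictable history, and to choose a plain round at all other histories. We bound two events.

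The first event is that $R$ audits are completed with fewer than $(1/2+\gamma)R$ correct guesses. Counting unplayed audits as correct, we see that its probability is at most $\exp(-2\gamma^2R)\le\delta/4$.

The second event is that more than $2\alpha T$ plain rounds end with $y\in Y_s$. Each plain round does so with conditional probability below $\alpha$, and unplayed rounds never do. So its probability is at most $\exp(-2\alpha^2T)\le\delta/4$.

If neither event occurs, then either the audits end with payoff 0, or the play reaches a final history $h$. In the latter case at least $(1-2\alpha)T$ plain rounds had $\mu(y\mid s)\le2^{-\kappa}$. These numbers are factors of the realization probability. By (3),

$$r_\pi(\mathsf{seq}_1(h))\le2^{-(1-2\alpha)T\kappa}\le N^{-(1-2\alpha)/(1+3\alpha)}\le N^{-1+5\alpha}\le N^{-1+\delta/4}.\qquad\square$$

**THEOREM 4.6.** *With the parameters of Section 3.1 and any table $\beta$, the game $G(\varphi,\kappa,\beta)$ has $N=2^{\Theta(\kappa\log^2n)}$ nodes, binary branching, depth $O(\log N)$, payoffs in $[0,1]$ and value $1-\delta$. It can be constructed in time $N^{O(1)}$. Moreover:*

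1. *If $\varphi$ is satisfiable, the game is $2^{O(\log^4n)}$-compact.*
2. *If $\varphi$ is far from satisfiable, every strategy $\pi$ of player 1 with $\rho(\pi)\le N^{1-\delta}$ has guarantee at most $\delta$.*

PROOF. By Lemmas 4.1 and 4.2, only the second item remains. Let player 2 use the reply from Lemma 4.5, and consider a rare final history $h$ that has positive probability. On the way to $h$, player 1 took at least one action whose probability is strictly between 0 and 1. Let $\sigma$ be his sequence ending with the last such action. All his later actions before $h$ have probability 1, so

$$r_\pi(\sigma)=r_\pi(\mathsf{seq}_1(h))\le N^{-1+\delta/4}.$$

At most $2\rho(\pi)$ sequences $\sigma$ arise in this way, and each is executed with probability at most $r_\pi(\sigma)$. The expected payoff is therefore at most

$$\delta/2+2N^{1-\delta}N^{-1+\delta/4}\le\delta .\qquad\square$$

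The gap does not depend on ties between payoffs. Suppose every payoff is changed by at most $\delta/4$. A hiding strategy still obtains at least $1-\delta/2$ after entry, while the exit pays at most $1-3\delta/4$. So the compact equilibrium survives, and the second item holds with guarantee at most $5\delta/4$.

The exit serves only to give player 2 a small optimal strategy. If it is removed, hiding strategies remain exactly optimal, because player 2 can hold player 1 to their guarantee by always auditing and guessing at random. The bounds on the support of player 1 are unchanged.

## 5. CONSEQUENCES FOR ALGORITHMS

Let $\mathcal G_\delta$ be the family of games $G(\varphi,\kappa,\beta)$ with $\varphi$ satisfiable and $\kappa=L^{\lceil4/\delta\rceil}$. By (3), $N$ is quasi-polynomial in $n$ and $(\log N)^\delta\ge L^{4+2\delta}$. Every game in this family is therefore $k(N)$-compact, where

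$$k(N)=2^{(\log N)^\delta}=N^{o(1)}.$$

### 5.1 Restricted Games, Certificates and Iterations

**COROLLARY 5.1.** *Assume NP $\not\subseteq$ QP. Every deterministic algorithm that runs in polynomial, or even quasi-polynomial, time fails on infinitely many games of $\mathcal G_\delta$ to return a strategy $\pi$ with guarantee above $\delta$ and $\rho(\pi)\le N^{1-\delta}$. Under ETH, the same holds for a family of $2^{(\log\log N)^5}$-compact games of value $1-\delta$.*

PROOF. Suppose that an algorithm succeeds on all sufficiently large games of the family. Given an instance of 3SAT, apply Theorem 2.1, pad the result, and construct the game with $\beta=0$. Run the algorithm up to its time bound. Accept if it returns a strategy with both properties, which can be checked in polynomial time. By Theorem 4.6, this decides 3SAT in quasi-polynomial time.

For the second statement take $\kappa=2^{\lceil L^{0.9}\rceil}$. Then $(\log\log N)^5\ge L^{4.5}$, which gives the compactness. Also $\log N=n^{o(1)}$, so the procedure runs in time $2^{n^{o(1)}}$. Since $n$ is polynomial in the size of the original formula, this contradicts ETH. □

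**COROLLARY 5.2.** *Assume NP $\not\subseteq$ QP, and consider deterministic polynomial-time algorithms.*

1. *Suppose an algorithm returns a strategy from a restricted game, completed by a pure default, whose guarantee is less than $1-2\delta$ below the value. Then its restricted game has more than $N^{1-\delta}$ sequences on infinitely many games of $\mathcal G_\delta$.*
2. *If it starts from the empty restricted game and adds the sequences of at most one pure strategy per player in each iteration, it needs at least $N^{1-2\delta}$ iterations on infinitely many of these games.*
3. *No algorithm approximates the size of the smallest equilibrium support, or of the smallest certificate with any fixed gap $\epsilon<1-2\delta$, within a factor $N^{1-2\delta}$.*

PROOF. The first item follows from Corollary 5.1 and $\rho(\pi)\le|\Sigma'|$. The second follows because, by Lemma 4.1, each pure strategy of player 1 contributes $N^{o(1)}$ sequences. For the third, both minima are at most $3k(N)$ when $\varphi$ is satisfiable. When $\varphi$ is far from satisfiable, both exceed $N^{1-\delta}$, by Theorem 4.6 and Section 2.1. The ratio exceeds $N^{1-2\delta}$ for large $N$. □

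The first two items apply to the algorithm of [6] with every polynomial-time choice of default strategy and tie-breaking rule. The first also allows the algorithm to solve the complete game before it chooses any sequences.

### 5.2 Other Representations and Payoff Queries

A strategy with large support can have a short description, as the uniform strategy does. The passwords remove this possibility. The *skeleton* of a game consists of its tree, information sets and chance probabilities, without the payoffs. The skeleton of $G(\varphi,\kappa,\beta)$ does not depend on $\beta$.

**LEMMA 5.3.** *Let $\varphi$ be far from satisfiable, and fix a set of at most $2^{N^{1-\delta}+1}$ strategies of player 1. If the passwords are drawn independently and uniformly, then with probability $1-o(1)$ all these strategies have guarantee at most $\delta$.*

PROOF. Fix one strategy and the reply from Lemma 4.5. For each rare final history $h$, let $P_h$ be the probability of reaching it, and let $W_h$ be the probability that the strategy names $\beta(h)$ there. The expected payoff is at most $\delta/2+\sum_hP_hW_h$.

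The numbers $P_h$ do not depend on $\beta$. They satisfy $\sum_hP_h\le1$ and $\sum_hP_h^2\le N^{-1+\delta/4}$. The variables $W_h\in[0,1]$ are independent, with mean $2^{-p}\le\delta/4$. Hoeffding's inequality for independent bounded variables gives

$$\Pr_\beta\Big[\sum_hP_hW_h>\delta/2\Big]\le\exp\!\big(-\delta^2N^{1-\delta/4}/8\big).$$

A union bound over the strategies completes the proof. □

A *decoder* is a deterministic polynomial-time algorithm that maps a skeleton and a bit string to a behavior strategy. For example, the string may specify an abstraction with a strategy in it, or the weights of a policy network.

**THEOREM 5.4.** *Assume NP $\not\subseteq$ BPQP, and fix any decoder. No randomized quasi-polynomial-time algorithm performs either of the following tasks with probability at least $2/3$ on all sufficiently large games of $\mathcal G_\delta$, even if it is given $\varphi$.*

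1. *Given the whole game, output at most $N^{1-\delta}$ bits that decode to a strategy with guarantee above $\delta$.*
2. *Given the skeleton, query at most $N^{1-\delta}$ payoffs and output a strategy with guarantee above $\delta$.*

*In contrast, an algorithm with unlimited time that is given $\varphi$ finds an exact equilibrium of every such game with $O(k(N))$ payoff queries, and lists its support in $O(k(N)\log N)$ bits.*

PROOF. Suppose that an algorithm performs one of the tasks. Construct the game as in Corollary 5.1, now with uniform passwords. Run the algorithm, enforcing its bounds on time and on length or queries. Accept if the resulting strategy has guarantee above $\delta$. A satisfiable formula is accepted with probability at least $2/3$.

Now let $\varphi$ be far from satisfiable, and fix the random bits of the algorithm. In the first task, the decoder can produce at most $2^{N^{1-\delta}+1}$ strategies on this skeleton. In the second, every payoff that depends on $\beta$ is 0 or 1, so there are at most $2^{N^{1-\delta}}$ possible outputs. In both cases the set of possible strategies does not depend on $\beta$. By Lemma 5.3, the formula is accepted with probability $o(1)$. Hence NP $\subseteq$ BPQP.

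An algorithm with unlimited time finds a satisfying assignment and uses the pure strategy of Lemma 4.2. It needs the passwords of at most $k(N)$ final histories, and each costs at most $2^p$ queries. □

## 6. DISCUSSION AND CONCLUSION

We have shown that, unless NP $\subseteq$ QP, the existence of a small equilibrium does not let any efficient algorithm work with a small restricted game in the worst case. A certificate of size $N^{o(1)}$ may exist while the algorithm needs $N^{1-\delta}$ sequences to guarantee even a small fraction of the value. Better default strategies, best-response oracles and expansion rules cannot remove this gap. Matrix games have no such gap, because sampling always yields a small approximate equilibrium there.

The result does not conflict with the measured performance of double-oracle algorithms on search games and poker. It shows that a general explanation of this performance must use more than the size of the smallest support. Our games have equilibria with large support alongside the small one. This is unavoidable, since a linear program would find a unique equilibrium in polynomial time. Guarantees in terms of the union of all equilibrium supports, as in [15], are not excluded.

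Two questions remain. First, our reduction takes quasi-polynomial time, because an opening puts a whole path of the hash tree into one history. We do not know whether the same simultaneous gaps follow from P ≠ NP alone. Second, the construction relies on player 2 seeing a hash of many hidden moves. It would be useful to know whether small supports can be found efficiently when all actions of the players are public, as in poker.
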